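\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\eps}{\varepsilon}

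\title{A rearrangement theorem for stochastic gradient descent\\
in the training of artificial neural networks with\\
ReLU activation for constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Riekert proved that stochastic gradient descent (SGD) with small learning rates drives the risk of a ReLU network with one hidden layer to zero if the target function is a constant $\xi$ and the inputs are i.i.d. We determine what can happen when the same sample is presented in another order. For every order, their Lyapunov function and the imbalances of the hidden neurons converge, and every accumulation point of the realization functions takes the value $\xi$ somewhere. We prove that there is no further restriction. For input dimension $d\ge2$, width $H>2^d$, and almost every initial value in an explicit set, a single permutation of the sample makes SGD accumulate at \emph{every} function compatible with these conditions. For constant learning rates the permuted sample can be kept equidistributed. As a consequence, a wide randomly initialized network can be taught any continuous function that takes the value $\xi$, to any accuracy, from examples which all carry the label $\xi$.
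\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

There are few training problems for artificial neural networks (ANNs) of fixed size in which stochastic gradient descent (SGD) is known to reach zero risk. Constant target functions provide one of them. Cheridito et al.~\cite{CJRR} treated gradient descent with one-dimensional input. Jentzen \& Riekert~\cite{JR} treated SGD with one hidden layer and an arbitrary input distribution on a cube, and Hutzenthaler et al.~\cite{HJPRS} treated deep ANNs.

The proof in~\cite{JR} has an unusual feature. Its Lyapunov function decreases in every SGD step, whichever input is drawn. Independence of the inputs enters only afterwards, in the passage from the observed losses to the true risk. This raises the question of how much the Lyapunov function enforces by itself. \emph{If all labels equal $\xi$ and only the order of the sample is changed, which functions can the ANN approach?} We answer this question exactly.

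That the order of the data matters is well documented. Shumailov et al.~\cite{Shumailov} poison ANNs experimentally by selecting clean batches whose gradients imitate those of poisoned batches; see also~\cite{LeDoux}. Adaptive selection of examples is the subject of iterative machine teaching~\cite{Liu}. For the theory of clean-label and model-targeted poisoning we refer to~\cite{Blum,Lu}. In our problem the labels carry no information about the function to be taught. Moreover, the Lyapunov function bounds the total training loss, so that on average the inputs must eventually be points at which the ANN is already almost correct.

A second line of research studies training through Lie brackets. Gradient flow conserves the imbalance between the incoming and outgoing weights of each ReLU neuron~\cite{DHL}. Marcotte et al.~\cite{MGP} count the conservation laws by means of the Lie algebra generated by the training gradients. Related uses of brackets and orbits appear in~\cite{Beyond,LWLA,ZLZ}, and~\cite{Lost} connects conservation with sample order for linear chains. We take this viewpoint from these works. In~\cite{MGP}, however, the labels are free and the conclusions are local. Here the label is fixed, the usable inputs lie near the moving level set of the ANN, and the conclusion is global. We know of no earlier characterization of the accumulation points that reordering can produce for SGD in a nonlinear ANN.

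We now introduce the objects in the main result. Let $d,H\in\N$, $\xi,a\in\R$, $b\in(a,\infty)$, $Q=[a,b]^d$, and $\fd=dH+2H+1$. For $x\in\R^d$ write $\bar x=(x,1)$. A parameter vector $\theta=(\theta_1,\dots,\theta_H,c)\in\R^\fd$ consists of the neurons $\theta_i=(w_i,v_i)\in\R^{d+1}\times\R$ and the output bias $c$. Its realization function is
\begin{equation}
\sN^\theta(x)=c+\textstyle\sum_{i=1}^H v_i\max\{w_i\cdot\bar x,0\},\qquad x\in Q .
\end{equation}
The SGD process with inputs $x_0,x_1,\ldots\in Q$ and learning rates $\gamma_n\in(0,\infty)$ is
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n-2\gamma_n\big(\sN^{\Theta_n}(x_n)-\xi\big)\,\nabla_\theta\sN^{\theta}(x_n)\big|_{\theta=\Theta_n},
\end{equation}
where the derivative of the ReLU at $0$ is taken to be $0$. This is the process of~\cite{JR} with batch size one. Put
\begin{equation}
D_i(\theta)=\|w_i\|^2-v_i^2,\qquad U(\theta)=(c-\xi)^2+\textstyle\sum_{i=1}^Hv_i^2,\qquad J=(D_1,\dots,D_H,U).
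\end{equation}
The Lyapunov function of~\cite{JR} is $V=\|\theta\|^2+(c-2\xi)^2=\sum_iD_i+2U+2\xi^2$. Thus $J$ records exactly $V$ and the imbalances $D_i$. With $\kappa=\sqrt{d+1}\max\{|a|,|b|,1\}$ we assume that
\begin{equation}\label{eq:rates}
\textstyle\sum_{n=0}^\infty\gamma_n=\infty\qquad\text{and}\qquad 2\gamma_n\big(\kappa^2V(\Theta_0)+1\big)<1\quad\text{for all }n\in\N_0 .
\end{equation}
Let $X_0,X_1,\dots$ be i.i.d.\ with a law $\mu$ whose support is $Q$, and let $\cL(\theta)=\int(\sN^\theta-\xi)^2\,d\mu$ be the risk. For the inputs $x_n=X_n$, \cite[Theorem~3.12]{JR} gives $\cL(\Theta_n)\to0$ almost surely. The only accumulation point of $(\sN^{\Theta_n})$ in $C(Q,\R)$ is then the constant $\xi$. To describe the other orders, define for $\fj\in\R^{H+1}$
\begin{equation}
\cF(\fj)=\big\{\sN^\theta\colon\ \theta\in\R^\fd,\ J(\theta)=\fj,\ \xi\in\sN^\theta(Q)\big\}\subseteq C(Q,\R).
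\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $H>2^d$. There is a Lebesgue null set $Z\subseteq\R^\fd$ such that the following holds whenever $\Theta_0\in\R^\fd$ and $(\gamma_n)$ satisfy~\eqref{eq:rates}.
\begin{enumerate}
\item For every input sequence, $\sum_n\gamma_n(\sN^{\Theta_n}(x_n)-\xi)^2<\infty$, the limit $\fj=\lim_nJ(\Theta_n)$ exists, and all accumulation points of $(\sN^{\Theta_n})$ belong to $\cF(\fj)$.
\item Assume that $\Theta_0\notin Z$, that $\xi\in\sN^{\Theta_0}(Q)$, and that every neuron of $\Theta_0$ satisfies $|v_i|<\|w_i\|$ and $\max_{x\in Q}w_i\cdot\bar x>0$. Then almost surely there is for every $\eps>0$ a permutation $\pi$ of $\N_0$ such that, for the inputs $x_n=X_{\pi(n)}$, we have $\|\fj-J(\Theta_0)\|<\eps$ and the set of accumulation points of $(\sN^{\Theta_n})$ is equal to $\cF(\fj)$.
\item If $(\gamma_n)$ is constant, then $\pi$ in \textup{(ii)} can be chosen so that $\frac1n\sum_{k<n}\delta_{X_{\pi(k)}}\to\mu$ weakly.
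\end{enumerate}
\end{theorem}

For $\fj\in(0,\infty)^{H+1}$ the set $\cF(\fj)$ contains both the constant $\xi$ and non-constant functions. So the rearranged process learns and forgets its target infinitely often. In~(iii) it does so although each example is used exactly once, the training losses tend to zero, and the inputs obey the law of large numbers. For wide ANNs the set $\cF(\fj)$ is very large, and the assumptions on $\Theta_0$ can be replaced by a standard random initialization.

\begin{theorem}\label{thm:wide}
Let $d\ge2$, $\eps>0$, and let $\mathcal C\subseteq C(Q,\R)$ be a compact set of functions each of which takes the value $\xi$. For each $H$ let the coordinates of $\Theta_0$ be independent, those of $w_i$ uniform on $[-d^{-1/2},d^{-1/2}]$, and $v_i$ and $c$ uniform on $[-H^{-1/2},H^{-1/2}]$. Let $(\gamma_n)$, which may depend on $H$, satisfy~\eqref{eq:rates} for all values of $\Theta_0$. Then there is $\mathfrak c>0$, independent of $H$, such that the following holds on events whose probability tends to $1$ as $H\to\infty$.
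\begin{enumerate}
\item For every $f\in\mathcal C$ there is a subsequence of $(X_n)$ which, used as input sequence, makes $\Theta_n$ converge to a limit $\Theta_\infty$ with $\sup_Q|\sN^{\Theta_\infty}-f|<\eps$.
\item There is one permutation of $(X_n)$ for which $\liminf_n\sup_Q|\sN^{\Theta_n}-f|<\eps$ for all $f\in\mathcal C$, $\liminf_n\cL(\Theta_n)=0$, and $\limsup_n\cL(\Theta_n)\ge\mathfrak cH$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}(i), the assumption that $f$ takes the value $\xi$ cannot be dropped. We give no bound on the number of steps, we do not treat $d=1$, and we do not claim that the condition $H>2^d$ is optimal.

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:nec} and Theorems~\ref{thm:dense} and~\ref{thm:perm}. Theorem~\ref{thm:wide} is proved in Subsection~\ref{sub:wide}. We also show in Corollary~\ref{cor:lyap} that, on the relevant part of the parameter space, every continuous pathwise Lyapunov function is a function of $V$ and the imbalances.

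The starting point is that inputs with residual of order $h$, used for a time of order $1/h$, move the parameters by order $1$ at a total loss of order $h$. This is the mechanism by which many nearby projections rotate a vector almost without loss, as in the inverse Zeno effect~\cite{AV} and in constructions of divergent products of projections~\cite{KM}. Our main task is to find out where such motions can take a ReLU ANN.

\section{SGD processes with arbitrary input data}

This section fixes the notation and proves the necessary conditions in Theorem~\ref{thm:main}(i).

\subsection{Description of the ANNs and of the SGD steps}

Replacing $c$ by $c-\xi$ reduces everything to the case $\xi=0$. This lowers $V$ by $2\xi^2$ and hence preserves~\eqref{eq:rates}.

\begin{setting}\label{set}
Use the notation of Section~\ref{sec:intro} with $d\ge2$ and $\xi=0$. Let $Q^\circ=(a,b)^d$ and $e=(0,\dots,0,1)\in\R^{d+1}$. For $y\in\R^{d+1}$ let $y'\in\R^d$ consist of its first $d$ coordinates. Neuron $i$ is \emph{active} at $x$ if $w_i\cdot\bar x>0$ and \emph{alive} if it is active somewhere in $Q$. Its \emph{kink} is $\{x\in\R^d\colon w_i\cdot\bar x=0\}$. The \emph{pattern} $S(\theta,x)$ is the set of neurons active at $x$. For $S\subseteq\{1,\dots,H\}$ let
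\[
m_S=\sum_{j\in S}v_jw_j,\qquad \ell_S=m_S+ce,\qquad P_S=\sum_{j\in S}\big(v_j^2\,\mathrm{Id}+w_jw_j^{\top}\big),\qquad K_S=P_S+ee^\top .
\]
For $y\in\R^{d+1}$ let $B_y(w,v)=(vy,w\cdot y)$ and let $F^S_y=\nabla_\theta(\ell_S\cdot y)$. This is the vector field with $\dot\theta_j=B_y\theta_j$ for $j\in S$, $\dot\theta_j=0$ for $j\notin S$, and $\dot c=e\cdot y$.
\end{setting}

Setting~\ref{set} is in force from now on. For $S=S(\theta,x)$ we have $\sN^\theta(x)=\ell_S\cdot\bar x$, and the gradient in~\eqref{eq:sgd} is $F^S_{\bar x}$. The derivatives along $F^S_y$ satisfy
\begin{equation}\label{eq:der}
F_y^S(D_i)=0,\qquad F^S_y(U)=2\,\ell_S\cdot y,\qquad F_y^S(m_S)=P_Sy,\qquad F_y^S(\ell_S)=K_Sy .
\end{equation}
If $m_S\neq0$, then $P_S$ and $K_S$ are positive definite.

\subsection{Lyapunov type estimates and accumulation points}

Item~(i) below is the pathwise estimate behind~\cite[Corollary~3.11]{JR}.

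\begin{prop}\label{prop:nec}
Assume~\eqref{eq:rates}, let $(x_n)\subseteq Q$ be arbitrary, and put $\Lambda=\kappa^2V(\Theta_0)+1$, $r_n=\sN^{\Theta_n}(x_n)$, and $s_n=2\gamma_nr_n$. Then
\begin{enumerate}
\item $V(\Theta_{n+1})\le V(\Theta_n)-4\gamma_nr_n^2$,
\item $\sup_Q|\sN^{\Theta_{n+1}}-\sN^{\Theta_n}|\le\Lambda|s_n|$,
\item $D_i(\Theta_0)>0$ implies $D_i(\Theta_n)>0$ for all $n$, and
\item $\fj=\lim_nJ(\Theta_n)$ exists and all accumulation points of $(\sN^{\Theta_n})$ lie in $\cF(\fj)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
On the convex set $\{V\le V(\Theta_0)\}$ we have $\|F^S_{\bar x}\|^2\le\Lambda$ and $2\kappa|\sN^\theta(x)|\le\Lambda$ for all $S$ and all $x\in Q$. If $\Theta_n$ lies in this set, then~\eqref{eq:der} gives
\[
V(\Theta_{n+1})-V(\Theta_n)\le-4s_nr_n+2\Lambda s_n^2\le-4\gamma_nr_n^2 .
\]
Induction proves~(i). Item~(ii) follows because $\theta\mapsto\sN^\theta(x)$ is $\sqrt\Lambda$-Lipschitz on this set.

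A neuron that is inactive at $x_n$ does not move. For an active neuron,
\[
D_i(\Theta_{n+1})-D_i(\Theta_n)=s_n^2\big(v_i^2\|\bar x_n\|^2-(w_i\cdot\bar x_n)^2\big)\ge-s_n^2\|\bar x_n\|^2D_i(\Theta_n).
\]
Since $\kappa|s_n|\le\gamma_n\Lambda<1$, this proves~(iii). Since $\sum_ns_n^2<\infty$, it also shows that $D_i(\Theta_n)$ converges. Together with~(i) this gives the convergence of $J(\Theta_n)$.

Finally let $\rho_n=\min_Q|\sN^{\Theta_n}|\le|r_n|$. By~(ii), $|\rho_{n+1}^2-\rho_n^2|\le6\Lambda\gamma_nr_n^2$, so $\rho_n$ converges. The limit is $0$ because $\sum_n\gamma_n\rho_n^2<\infty=\sum_n\gamma_n$. As $(\Theta_n)$ is bounded, (iv) follows.
\end{proof}

\section{Controllability of ANNs through the zeros of their realization functions}

In this section we study the motions generated by inputs at which the realization function vanishes. Lemma~\ref{lem:local} shows that a neuron can be moved freely while its kink crosses the zero set. Lemma~\ref{lem:bundle} gathers the neurons one at a time into a bundle of parallel kinks that cross the zero set. This leads to Theorem~\ref{thm:cross}, which connects all generic ANNs with a crossing and the same value of $J$. With the help of Lemma~\ref{lem:all}, Theorem~\ref{thm:dense} then removes the need for a crossing.

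\subsection{Description of the control system}

A \emph{state} is a vector $\theta\in\R^\fd$ with $J(\theta)\in(0,\infty)^{H+1}$. The letter $\cM$ denotes a level set of $J$ consisting of states. Put $\omega_i=w_i/\|w_i\|$ and $\alpha_i=v_i\|w_i\|=v_i(D_i+v_i^2)^{1/2}$. The \emph{shape} of $\theta$ consists of $(\omega_i)$ and the ray through $(\alpha,c)$. For fixed $(D_i)$, the function $U$ increases from $0$ to $\infty$ along every such ray. Hence $J$ and the shape are global coordinates for states, and $\cM\cong(\mathbb S^d)^H\times\mathbb S^H$. The shape determines $\sN^\theta$ up to a positive factor.

Let $x\in Q^\circ$ be a zero of $\sN^\theta$ with pattern $S$. We call $x$ a \emph{regular zero} if it lies on no kink and $m_S'\ne0$. We call $x$ a \emph{crossing} of neuron $i$ if it lies on the kink of $i$ and on no other kink, and $m_S'$ and $w_i'$ are linearly independent. Both notions depend only on the shape, and both persist, at a nearby point, under small perturbations of $\theta$. We use three sets of states $\cG\subseteq\cK\subseteq\cA$:
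\begin{itemize}
\item $\theta\in\cA$ if $0\in\sN^\theta(Q)$ and $\max_{x\in Q}w_i\cdot\bar x\ge0$ for all $i$;
\item $\theta\in\cK$ if all neurons are alive and some neuron has a crossing;
\item $\theta\in\cG$ if $\theta\in\cK$ and the $w_i$ are pairwise linearly independent.
\end{itemize}
The sets $\cK$ and $\cG$ are open.

A \emph{field of the first kind} is a local vector field $F^S_{\bar x(\theta)}(\theta)$, where $x(\theta)$ is a regular zero with pattern $S$ that depends smoothly on $\theta$.

We need one further motion. Suppose that a state has $c=0$ and that there are points $x^\pm\in Q^\circ$ on the kinks of neurons $j^\pm$ with $v_{j^+}<0<v_{j^-}$, such that $w_i\cdot\bar x^\pm<0$ for $i\ne j^\pm$. For nearby $\theta$ extend $x^\pm$ smoothly so that $\ell_{\{j^\pm\}}\cdot\bar x^\pm(\theta)=0$. Then $F^{\{j^\pm\}}_{\bar x^\pm(\theta)}$ is smooth, and it is of the first kind on $\{\pm c>0\}$. Gluing these two fields along $\{c=0\}$ gives a \emph{field of the second kind}. Both pieces satisfy $\dot c=1$, so its flow is well defined and locally bi-Lipschitz.

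A \emph{route} is a finite composition of flow maps, for positive or negative times, of fields of either kind. By~\eqref{eq:der}, routes preserve $J$. Two states are \emph{linked} if a route maps one to the other. They lie in the same \emph{orbit} if this is possible with fields of the first kind alone. Let $\cE$ be the open set of all states linked to a state in $\cG$.

The orbit theorem of Sussmann~\cite{Sussmann} states that the orbits of a family of smooth local vector fields are immersed submanifolds to which the fields are tangent. Let $T_\theta$ be the tangent space at $\theta$ of its orbit. Call a smooth field $X$, defined on an open subset of $\R^\fd$ or of $\cM$, \emph{tangent} if $X(\theta)\in T_\theta$ everywhere. Then:
\begin{itemize}
\item Brackets $[X,Y]=(DY)X-(DX)Y$ of tangent fields are tangent.
\item A curve stays in one orbit if its velocity is locally a combination of finitely many tangent fields with continuous coefficients. This follows from uniqueness for ordinary differential equations.
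\item Near a state that has a regular zero with pattern $S$, the field $F^S_{y(\theta)}$ is tangent for every smooth $y(\theta)\perp\ell_S$. Indeed, the vectors $\bar x$ of the nearby regular zeros span $\ell_S^\perp$.
\end{itemize}

We call a subset of a manifold \emph{thin} if it is contained in a closed semialgebraic set of codimension at least two. We use the standard dimension theory of semialgebraic sets, including their decomposition into finitely many submanifolds~\cite{BCR}. Removing a closed thin set from a connected open set leaves it connected. For a smooth vector field, the trajectory through almost every point avoids a given thin set.

Let $G=SO^+(d+1,1)$ be the identity component of the group that preserves $\|w\|^2-v^2$. Its Lie algebra is spanned by the \emph{boosts} $B_y$ and the \emph{rotations} $(w,v)\mapsto(Rw,0)$ with $R$ skew-symmetric. The group $G$ is transitive on each hyperboloid $\{\|w\|^2-v^2=D\}$ with $D>0$. Write $z\wedge y=zy^\top-yz^\top$ and let rotations act on the neurons in $S$. For constant $y$ and $z$ a direct computation gives
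\begin{equation}\label{eq:br}
[F^S_y,F^S_z]=z\wedge y,\qquad[F^S_y,R]=F^S_{Ry}-(e\cdot Ry)\,\partial_c .
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\theta$ be a state with $m_S\ne0$. The \emph{scaling flow} $\frac{d}{ds}\theta_j=B_y\theta_j$, $j\in S$, with $y=P_S^{-1}m_S$, acts through a path in $G$ and commutes with rotations. It satisfies $m_S(s)=\exp(s)\,m_S(0)$ and $\frac d{ds}\sum_{j\in S}v_j^2>0$. It exists for all $s\le0$, and for $s>0$ until $\sum_{j\in S}v_j^2$ has exceeded any given bound.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The equation is equivariant under rotations. It gives $\frac d{ds}m_S=m_S$ and $\frac d{ds}\sum_Sv_j^2=2m_S\cdot P_S^{-1}m_S$. While $\sum_Sv_j^2$ is bounded, so are the $w_j$ and $m_S$, and hence $s$ is bounded above. Moreover $\sum_Sv_j^2$ is then at least a constant times $\|m_S\|^2$, so $P_S^{-1}$ is bounded on bounded intervals of $s$.
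\end{proof}

\subsection{Local controllability at crossings}

\begin{lemma}\label{lem:local}
Let $I$ and $S$ be disjoint sets of neurons, let $i_0\in I$, and let $\theta(t)$ be a smooth curve in $\cM$. Assume that at all times $v_{i_0}\neq0$ and every $i\in I$ has a crossing $x$ with $S(\theta(t),x)\setminus I=S$. Assume that the neurons in $S$ are moved by a common smooth path in $G$ and that the neurons outside $I\cup S$ are constant. Then the curve lies in one orbit.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We work near a point of the curve. Fix $i\in I$ and a crossing as in the statement, with pattern $A$. Put $A^+=A\cup\{i\}$, $\ell=\ell_A$, and $\ell^+=\ell+v_iw_i$. Near the crossing there are regular zeros with pattern $A$ and with pattern $A^+$.

\emph{Step 1: every field that changes only $w_i$, orthogonally to $w_i$, is tangent.} Let $y(\theta)$ be a smooth unit vector orthogonal to $\ell$ and $w_i$. Such vectors exist because $d\ge2$. Let $Y=y\cdot\partial_{w_i}$. The field $F^{A^+}_y-F^A_y=v_iY$ is tangent, so $Y(\theta)\in T_\theta$ where $v_i\ne0$. Choose a smooth $z\perp\ell^+$ with $z\cdot w_i=1$. Where $v_i=0$ we have $[F_z^{A^+},v_iY]=Y$. Thus $Y$ is tangent.

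Now fix a base point, and let $z(\theta)$ be the projection onto $\ell^\perp$ of the value of $y$ at the base point. Then $F_z^A$ does not depend on $w_i$. Hence $[F^A_z,Y]=\dot y\cdot\partial_{w_i}$ with $\dot y=F^A_z(y)$. At the base point, $\dot y\cdot w_i=0$ and $\dot y\cdot\ell=-y\cdot K_Ay\ne0$. So $\dot y$ and $\{\ell,w_i\}^\perp$ together span $w_i^\perp$.

\emph{Step 2: neuron $i$ can compensate for changes of $U$.} Suppose that $v_i\ne0$, and let
\[
E_i=v_i^{-1}\partial_{v_i}+\|w_i\|^{-2}w_i\cdot\partial_{w_i}.
\]
Then $E_i(D_i)=0$ and $E_i(U)=2$. For a field $X$ in the variables $((\theta_j)_{j\in A},c)$ put $\widehat X=X-\frac12X(U)E_i$. The map $X\mapsto\widehat X$ preserves brackets.

If $z\perp\ell^+$, then $w_i\cdot z=-(\ell\cdot z)/v_i$. So $\widehat F^A_z$ differs from $F_z^{A^+}$ by a field from Step~1 and is tangent. Choose a smooth $z(\theta)\perp\ell^+$ which at the base point is nonzero and orthogonal to $w_i$. Choose a skew-symmetric $R$ with $Rw_i=z$ there. The tangent field $Y=Rw_i\cdot\partial_{w_i}$ commutes with $\widehat F^A_u$ for constant $u$. Hence $[Y,\widehat F^A_z]=\widehat F^A_{Y(z)}$, and $Y(z)\cdot\ell^+=-v_i\|z\|^2\ne0$ at the base point. Therefore $\widehat F^A_u$ is tangent for all $u\in\R^{d+1}$. By~\eqref{eq:br}, $\widehat X$ is tangent for $X=\partial_c$ and for every element $X$ of the Lie algebra of $G$ acting on $A$.

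\emph{Step 3: several neurons.} Let $i\in I\setminus\{i_0\}$. Where $v_i\ne0$, the field $[\partial_c-cE_i,\partial_c-cE_{i_0}]=E_i-E_{i_0}$ is tangent. The field $v_i(E_i-E_{i_0})$ extends smoothly to $\{v_i=0\}$. There it equals $\partial_{v_i}=F^{A^+}_z-F_z^A$, for $z\perp\ell=\ell^+$ with $z\cdot w_i=1$. So it is tangent everywhere.

The velocity of the curve is a combination, with continuous coefficients, of these fields, the fields of Step~1, and the fields of Step~2 for $i_0$.
\end{proof}

\subsection{Global controllability for ANNs with a crossing}

Let $\theta\in\cM$ and let $x\in Q^\circ$ be a zero of $\sN^\theta$. Let $S$, $I$, and $S^-$ be the sets of neurons for which $w_j\cdot\bar x$ is positive, zero, and negative. We call $(\theta,x)$ a \emph{bundle} of size $|I|$ if
\begin{itemize}
\item the $w_i'$, $i\in I$, span a line that does not contain $m_S'$, and $v_{i_0}\ne0$ for some $i_0\in I$,
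\item the $\theta_j$, $j\in S$, are pairwise linearly independent, and
\item the neurons in $S^-$ are alive and their $w_j$ are pairwise linearly independent.
\end{itemize}
In particular $S\neq\emptyset$, and the kinks in $I$ coincide. An orbit \emph{approaches} the bundle if $\theta$ is a limit of states in the orbit whose kinks in $I$ are parallel and pairwise distinct.

Consider a state close to $\theta$ with such kinks. On each of them, and near $x$, its realization function is the affine function given by $\ell_S$ plus a small constant. Consequently,
\begin{equation}\label{eq:near}
\text{every $i\in I$ has a crossing near $x$ whose pattern outside $I$ is $S$.}
\end{equation}
The required closeness is uniform along compact paths of bundles with fixed $S$ and $I$.

\begin{lemma}\label{lem:bundle}
An orbit $\cO$ that approaches a bundle of size $k<H-1$ also approaches a bundle of size $k+1$.
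\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
Let $(\theta,x_0)$ be the given bundle. Let $g\in G$ act on the neurons in $S$ and fix the others. Regard $w_j$, $v_j$, $m=m_S$, and $z_j=w_j\cdot\bar x$ as functions of $(g,x)\in G\times Q^\circ$. Let $\cQ$ be the open set on which
\begin{equation}\label{eq:energy}
\textstyle\sum_{j\ne i_0}v_j^2+(m\cdot\bar x)^2<U(\theta).
\end{equation}
If $S=\{p\}$, we also require $z_p>0$ and $v_p\ne0$ in the definition of $\cQ$. Note that $(\mathrm{id},x_0)\in\cQ$.

\emph{Step 1: some $z_j$ with $j\notin I$ changes sign on the component of $(\mathrm{id},x_0)$.} Run the scaling flow backwards. This stays in $\cQ$. Eventually $m$ is so small that~\eqref{eq:energy} holds for all $x$ and after any further rotation. If $|S|\ge2$, rotate until $z_j<0$ for some $j\in S$. If $S=\{p\}$, then $S^-\ne\emptyset$. Move $x$ to a point where a neuron of $S^-$ is active, and rotate along the way so that $z_p$ stays positive.

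\emph{Step 2: the following subsets of $\cQ$ are thin, for distinct $j,l\notin I$:}
\begin{equation}\label{eq:thin}
\{m'=0\},\qquad\{z_j=z_l=0\},\qquad\{z_j=0\text{ and $m',w_j'$ are linearly dependent}\}.
\end{equation}
The map $g\mapsto m$ is a submersion wherever $v_j\ne0$ for some $j\in S$. If $v_j=v_l=0$ for two neurons in $S$, then $w_j$ and $w_l$ are independent, so $g\mapsto(v_j,v_l)$ is a submersion there. This settles the first set.

For the other two sets it suffices to find one $g$ for which $w_j,w_l$, respectively $m',w_j'$, are independent. Independence then fails only on a set of positive codimension in the connected analytic manifold $G$, and we count dimensions in the fibres $\{g\}\times Q^\circ$. If one of the neurons belongs to $S^-$, such a $g$ exists by assumption or is given by a rotation.

Let $j,l\in S$. If $w_l=\lambda w_j$, then $v_l\ne\lambda v_j$, and a small boost orthogonal to $w_j$ makes $w_j$ and $w_l$ independent. For the third set with $j\in S$ we may assume $|S|\ge2$. Choose $g$ with $v_j=0$. Boosts with $y\perp w_j$ fix $\theta_j$ and change $m\cdot y$ at the rate $y\cdot P_Sy$. This rate is positive for some such $y$, because another neuron in $S$ is not a multiple of $\theta_j$. Hence $m$ and $w_j$ can be made independent. A rotation then makes both orthogonal to $e$.

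\emph{Step 3: a path of bundles.} By Steps~1 and~2 there is a smooth path $(g(t),x(t))$ in $\cQ$ which starts at $(\mathrm{id},x_0)$, avoids the sets~\eqref{eq:thin}, and changes the sign of some $z_j$ with $j\notin I$. Stop it when one of these functions first vanishes, say $z_j$ at $t=1$.

Choose smooth unit vectors $\nu(t)\in\R^d$, not parallel to $m'(t)$, such that $\nu(0)$ is normal to the kinks in $I$ and $\nu(t)$ is parallel to $w_j'(t)$ for $t$ near $1$. This is possible because $\mathbb{RP}^{d-1}$ minus a point is connected. Define a path $\theta(t)\in\cM$ starting at $\theta$ as follows:
\begin{itemize}
\item the neurons in $S$ follow $g(t)$, those in $S^-$ are constant, and $c(t)=-m(t)\cdot\bar x(t)$;
\item the $v_i$ with $i\in I\setminus\{i_0\}$ are constant, and $v_{i_0}$ is determined by $U$;
\item the kinks in $I$ pass through $x(t)$ with normal $\nu(t)$, and $\|w_i\|$ is determined by $D_i$.
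\end{itemize}
By~\eqref{eq:energy}, $v_{i_0}$ never vanishes. Thus $(\theta(t),x(t))$ is a bundle of size $k$ for $t<1$ and of size $k+1$ for $t=1$.

\emph{Step 4: the orbit follows this path.} Let $\theta^n\in\cO$ converge to $\theta$, with kinks $\{x\colon\nu^n\cdot(x-x_0)=\tau_i^n\}$ for $i\in I$. Here $\nu^n\to\nu(0)$, and the $\tau_i^n$ are distinct and tend to $0$. Fix $t_1<1$ close to $1$. Define $\theta^n(t)$ on $[0,t_1]$ as in Step~3, starting at $\theta^n$, with output bias $c(t)+c^n-c(0)$ and with kinks
\[
\{x\colon\nu^n(t)\cdot(x-x(t))=\tau^n_i\},\qquad i\in I .
\]
Choose $\nu^n(\cdot)\to\nu(\cdot)$ uniformly, with $\nu^n(0)=\nu^n$ and with $\nu^n(t_1)$ normal to the kink of neuron $j$ in $\theta^n(t_1)$. For large $n$, \eqref{eq:near} and Lemma~\ref{lem:local} give $\theta^n(t_1)\in\cO$. The kinks of this state in $I\cup\{j\}$ are parallel and distinct. Letting first $n\to\infty$ and then $t_1\to1$ proves the claim.
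\end{proof}

A \emph{comb} is a state in which exactly one neuron, the \emph{anchor}, has $v_i\ne0$ and every other neuron has a crossing.

\begin{lemma}\label{lem:comb}
If $H\ge4$, then all combs in $\cM$ lie in one connected component of $\cK\cap\cM$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
We work with shapes. The directions of alive neurons form a connected open subset of $\mathbb S^d$, namely a union of hemispheres containing $e$. Suppose that two neurons have crossings $x$ and $\tilde x$; these points are necessarily distinct. The directions whose kink contains both points form a thin set. So a third neuron with $\alpha_j=0$ can be moved to any alive direction outside this set without leaving $\cK$. We call this a relocation.

Take a comb with anchor $p$, and let $\ell=\ell_{\{p\}}$. For $q\ne p$, relocate neuron $q$ to the direction of $e+\ell/(2\kappa\|\ell\|)$. It is then active on all of $Q$, and $\tilde\alpha\omega_q+\tilde ce=\ell$ for suitable $\tilde\alpha>0$ and $\tilde c$. Interpolate $(\alpha_p,\alpha_q,c)$ linearly to $(0,\tilde\alpha,\tilde c)$. This does not change the realization function near the crossings. Finally relocate neuron $p$ so that all neurons other than $q$ have a crossing. Call the result a \emph{standard comb} with anchor $q$ and direction $\ell/\|\ell\|$. After at most two such operations the anchor is neuron~$1$.

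Two standard combs with the same anchor and direction are connected by relocating one neuron at a time. To keep the crossings distinct, pass through a third such comb whose kinks meet the zero hyperplane in flats different from those of both. Standard combs persist under small changes of the direction. The directions $\ell/\|\ell\|$ whose zero hyperplane meets $Q^\circ$ form a connected set because $d\ge2$. Hence all standard combs with anchor~$1$ lie in one component.
\end{proof}

\begin{theorem}\label{thm:cross}
If $H\ge4$, then $\cG\cap\cM$ is contained in a single orbit.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Let $\cK_0$ be the component from Lemma~\ref{lem:comb}. Let $\theta\in\cG\cap\cM$ have orbit $\cO$, and let neuron $i$ have a crossing. A short flow, using a regular zero at which $i$ is active, allows us to assume $v_i\ne0$. Then $\theta$ and the crossing form a bundle of size~$1$.

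By Lemma~\ref{lem:bundle}, $\cO$ approaches a bundle of size $H-1$. Let $\vartheta\in\cO$ be an approximating state to which~\eqref{eq:near} applies. Since $G$ is transitive on the hyperboloid of the remaining neuron, Lemma~\ref{lem:local} shows that $\cO$ contains a neighbourhood of $\vartheta$ in $\cM$. Hence $\cO$ is open in $\cM$. Shrinking the $\alpha_i$, $i\in I$, linearly to zero preserves~\eqref{eq:near} and ends at a comb. So $\vartheta\in\cK_0$.

The set $\cK_0\setminus\cG$ is thin, so $\cK_0\cap\cG$ is connected and dense in $\cK_0$. We have shown that it is covered by open orbits. It therefore lies in one orbit. The open orbit $\cO$ meets $\cK_0$, and thus it is that orbit.
\end{proof}

\subsection{Local controllability at zeros where all neurons are active}

If all neurons are active along the whole zero set, there is no crossing and we need higher brackets. In this subsection $S=\{1,\dots,H\}$, and we omit the index $S$. Let $\mathfrak g$ be the span of $\partial_c$ and the Lie algebra of $G$ acting on all neurons.

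\begin{lemma}\label{lem:all}
Let $H\ge d+3$. There is a closed thin set $\cB\subseteq\cM$ such that, if $\theta\in\cM\setminus\cB$ has a regular zero at which all neurons are active, then $T_\theta$ contains every vector $X(\theta)$ with $X\in\mathfrak g$ and $X(U)(\theta)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Suppose that the conclusion fails at a state $\theta$ with such a zero. Then some covector $p$ annihilates $T_\theta$ but not all these vectors. It annihilates $F_z$ for $z\perp\ell$. After subtracting a multiple of $dU$, it annihilates every $F_z$. Put $q=p(\partial_c)$ and $\Omega(z,\tilde z)=p(z\wedge\tilde z)$, and regard $\Omega$ as an element of $\bigwedge^2\R^{d+1}$. The $F_z$, the rotations, and $\partial_c$ span $\mathfrak g$, so $(\Omega,q)\ne0$.

\emph{Step 1: algebraic identities.} Let $y\perp\ell$, and extend $y$ to nearby states by orthogonal projection onto $\ell^\perp$. Transport $p$ by the flow of the tangent field $F_{y(\theta)}$. At each time subtract $\frac12\lambda(t)\,dU$ so that the covector still annihilates all $F_z$. It also annihilates $T_{\theta(t)}$. For $X\in\mathfrak g$ we obtain
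\[
\tfrac d{dt}\,p(X)=p([F_y,X])-\tfrac12\dot\lambda\,X(U).
\]
Here $y$ may be treated as a constant in the bracket, because its derivative only contributes some $F_z$. Taking for $X$ the fields $F_z$, $\partial_c$, and the rotations, and using~\eqref{eq:br}, gives
\begin{equation}\label{eq:adj}
\Omega(z,y)=\dot\lambda\,\ell\cdot z,\qquad\dot q=-c\,\Omega(\ell,y)/\|\ell\|^2,\qquad\dot\Omega=q\,y\wedge e .
\end{equation}
Since $y\perp\ell$ is arbitrary, the first identity shows that $\Omega$ vanishes on $\ell^\perp\times\ell^\perp$, that is, $\ell\wedge\Omega=0$. The same argument applies at every time $t$. Differentiating with $\dot\ell=Ky$ yields
\begin{equation}\label{eq:one}
\ell\wedge\Omega=0,\qquad Ky\wedge\Omega+q\,\ell\wedge y\wedge e=0\qquad\text{for all }y\perp\ell .
\end{equation}
Let $C$ be the compression of $K$ to $\ell^\perp$, and let $u$ be the projection of $K\ell/\|\ell\|^2$ onto $\ell^\perp$. Then $C$ is positive definite and $Ky=Cy+(u\cdot y)\ell$. At $t=0$ we have
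\[
\dot y=-(y\cdot Cy)\,\ell/\|\ell\|^2,\qquad\dot K=2(m\cdot y)\,\mathrm{Id}+ym^\top+my^\top .
\]
Differentiating the second identity in~\eqref{eq:one} and simplifying with~\eqref{eq:one} gives
\begin{equation}\label{eq:two}
(y\cdot Cy)\,u\wedge\Omega+2(u\cdot y)\,Cy\wedge\Omega=\dot Ky\wedge\Omega+2q\,Cy\wedge y\wedge e+\dot q\,\ell\wedge y\wedge e .
\end{equation}

\emph{Step 2: the triple $(c,\ell,C)$ determines $u$.} In~\eqref{eq:one} we may replace $K$ by $C$. If $q=0$, then~\eqref{eq:one} gives $z\wedge\Omega=0$ for all $z$, so $\Omega=0$ because $d+1\ge3$. We may therefore normalize $q=1$, and then $(\ell,C)$ determines $\Omega$. Also $\Omega\ne0$, since $\ell$ and $e$ are independent. Thus $(c,\ell,C)$ determines the right side of~\eqref{eq:two} for every $y$.

The left side is linear in $u$. Suppose that it vanishes for all $y\perp\ell$. A nonzero $y$ orthogonal to $u$ gives $u\wedge\Omega=0$. Hence $(u\cdot y)\,Cy\wedge\Omega$ vanishes identically. Since $Cy\wedge\Omega$ does not, $u=0$. This proves the claim. The quadruples $(c,\ell,C,u)$ for which~\eqref{eq:one} and~\eqref{eq:two} have a nonzero solution therefore form a semialgebraic set of codimension at least $d$.

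\emph{Step 3: return to $\cM$.} Let $\eta=\operatorname{diag}(1,\dots,1,-1)$. Consider the map $\Sigma=\sum_j\theta_j\theta_j^\top$ from the product of the hyperboloids to the symmetric matrices with $\operatorname{tr}(\eta\Sigma)=\sum_jD_j$. If a symmetric matrix $M$ annihilates the image of its differential, then $M\theta_j=\lambda_j\eta\theta_j$ for all $j$. Symmetry gives $(\lambda_j-\lambda_l)\,\theta_j\cdot\eta\theta_l=0$.

So $M$ is a multiple of $\eta$, and the map is a submersion, unless the $\theta_j$ fail to span $\R^{d+2}$ or at least two of the products $\theta_j\cdot\eta\theta_l$, $j<l$, vanish. These conditions have codimension $H-d-1\ge2$ and $2$. They are invariant under rescaling each neuron, so they define a thin subset of the product of the hyperboloids. The manifold $\cM$ has the same dimension as this product and projects to it at most two-to-one. The conditions therefore define a thin subset of $\cM$.

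On $\cM$, the value of $c$ determines $\sum_jv_j^2$ and $\operatorname{tr}K$. Where $\ell\neq0$, the remaining freedom in $(\Sigma,c)$ is parametrized by $(c,\ell,C,u)$. Hence $\theta\mapsto(c,\ell,C,u)$ is a submersion outside a thin set, and Step~2 finishes the proof.
\end{proof}

\subsection{Global controllability for almost all ANNs with a zero}

Let $\cR$ be the open set of states that have a regular zero and in which all neurons are alive.

\begin{theorem}\label{thm:dense}
Let $H>2^d$. Then any two states in $\cE\cap\cM$ are linked, and $\cE\cap\cR\cap\cM$ is dense and has full measure in $\cA\cap\cM$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Note that $H\ge d+3\geq5$. The first assertion follows from Theorem~\ref{thm:cross}.

For almost every choice of $(\omega,\alpha)$ allowed in $\cA$, all neurons are alive and the realization function is not constant. It then takes all but finitely many of its values at points of $Q^\circ$ off the kinks where its gradient is nonzero. By varying $c$ we see that $\cR\cap\cM$ is dense and has full measure in $\cA\cap\cM$. It remains to prove that almost every state in $\cR\cap\cM$ lies in $\cE$.

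For $S\ne\emptyset$ let $\cZ_S$ be the manifold of all $(\theta,x)\in\cM\times Q^\circ$ with $\ell_S\cdot\bar x=0$ and $(v_j)_{j\in S}\ne0$. It is parametrized by $\omega$, the ray through $\alpha$, and $x$. Call $(\theta,x)$ \emph{degenerate} if one of the following holds:
\begin{itemize}
\item $m_S'=0$, or two of the $w_j$ are linearly dependent;
\item $x$ lies on two kinks;
\item $x$ lies on the kink of a neuron $j$ with $S\ne\{j\}$, and $m_S',w_j'$ are linearly dependent.
\end{itemize}
In the above parametrization, the dimension count used for~\eqref{eq:thin} shows that the degenerate pairs form a thin set. At regular zeros the projection $\cZ_S\to\cM$ is a submersion. So a statement about $\theta$ that holds for almost every pair in an open set of regular zeros holds for almost every state in its projection. Now let $\theta\in\cR\cap\cM$ and let $x$ be a regular zero with pattern $S$.

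\emph{Case 1: all neurons are active at $x$.} Choose a skew-symmetric $R$, locally smooth in $x$, with $\exp(\pi R)\bar x=-\bar x$. Keep $x$ fixed, rotate all neurons by $\exp(tR)$, apply the scaling flow for a time $s(t)$, and set $c=-m_S\cdot\bar x$. By Lemma~\ref{lem:scale}, the resulting value of $U$ has positive derivative in $s$, is below $U(\theta)$ for very negative $s$, and eventually exceeds $U(\theta)$. So exactly one smooth choice of $s(t)$ keeps the state in $\cM$. Since the two flows commute, these curves are the trajectories of a smooth local field on $\cZ_S$.

At $t=\pi$ we have $s=0$, and all $w_j\cdot\bar x$ have changed sign. So there is a first time at which a kink contains $x$. For almost every starting pair the trajectory avoids the degenerate pairs and the set $\cB$ of Lemma~\ref{lem:all}. By that lemma it stays in one orbit before this time. At this time $x$ is a crossing and the state lies in the open set $\cG$. Hence $\theta\in\cE$.

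\emph{Case 2: some neuron is inactive at $x$.} Choose a rational point $x^*\in Q^\circ$ at which this neuron is active. Consider the field on $\cZ_S$ given by
\[
\dot x=x^*-x,\qquad\dot\theta=\sigma F^S_{\bar x},\qquad\sigma=-\frac{m_S'\cdot(x^*-x)}{\bar x\cdot K_S\bar x}.
\]
Its trajectories exist for all positive times, because $\cM$ is compact and $c^2+\sum_Sv_j^2$ is conserved. The neurons outside $S$ do not move and $x(t)\to x^*$. So there is a first time at which $x(t)$ lies on a kink. Up to this time all neurons are alive. For almost every starting pair no degenerate pair is met. Then $\theta\in\cE$ as in Case~1, with one exception: $S=\{j\}$ and $x(t)$ reaches the kink of $j$ itself. In that event $c$ reaches $0$.

The exception cannot occur if $\varphi=w_j'\cdot(x^*-x(0))$ is positive at $t=0$. Indeed, $\sigma$ is a positive multiple of $-v_j\varphi$, so $\varphi$ solves a homogeneous linear equation and stays positive. Then $\dot c=\sigma$ has the same sign as $c=-v_jw_j\cdot\bar x$. Let $W\subseteq\cR\cap\cM$ be the open set of states that admit $x$, $x^*$, and $S=\{j\}$ with $\varphi>0$. We have shown that almost every state in $W$ lies in $\cE$. Routes are locally bi-Lipschitz, so the same is true of almost every state linked to $W$.

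It remains to link $\theta$ to $W$ when the exception occurs. We may assume that all $v_i\ne0$. The trajectory reaches a state $\vartheta$ with $c=0$ and pairwise distinct kinks. In $\vartheta$, all $w_i\cdot\bar x$ are negative on some nonempty open subset of $Q^\circ$. Every alive neuron is active at a vertex of $Q$. Since $H>2^d$, two neurons are active at a common point $\tilde x\in Q^\circ$, which we choose off the kinks.

Follow a generic segment from the open subset to $\tilde x$. At the first kink it meets, it meets only one, say that of neuron $l$. Every state in $\cM$ close to $\vartheta$ with $cv_l<0$ has a regular zero with pattern $\{l\}$ near this point. Such a state belongs to $W$, with $x^*$ near $\tilde x$. If $v_jv_l>0$, our trajectory passes through such states just before it reaches $\vartheta$. If $v_jv_l<0$, the neurons $j$ and $l$ define a field of the second kind near $\vartheta$. Its flow carries the trajectory across $\{c=0\}$ into $W$.
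\end{proof}

\section{Rearrangements of the input data of SGD processes}

We now return to the discrete process. Lemma~\ref{lem:track} shows that SGD can follow every route. Theorem~\ref{thm:perm} assembles infinitely many routes into one permutation. Lemma~\ref{lem:start} supplies the initial phase needed for random initial values.

\subsection{Approximation of routes by SGD steps}

\begin{lemma}\label{lem:track}
Let $(\gamma_n)\subseteq(0,1]$ satisfy $\sum_n\gamma_n=\infty$, and let $\Phi$ be a route defined at $\vartheta$. There is $\mathfrak C$ such that the following holds for all small $h>0$, all $n$, and all $\Theta_n$ in a neighbourhood of $\vartheta$. One can successively choose finitely many inputs, each freely from a nonempty open subset of $Q$, such that the iterates stay within $\mathfrak Ch$ of the trajectory of the route from $\Theta_n$ and end within $\mathfrak Ch$ of $\Phi(\Theta_n)$. If $(\gamma_n)$ is constant, at most $\mathfrak C/h$ inputs are needed.
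\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Flow maps are locally Lipschitz, so it suffices to treat the flow of one field $X$ for a time $t$ of sign $\varsigma$. Let $X=F^S_{\bar x(\theta)}$ be of the first kind. Within distance $O(h)$ of $x(\theta)$ there is a nonempty open set of inputs $x$ with pattern $S$ and $|\sN^\theta(x)+\varsigma h/2|<h^2$. For these inputs the SGD step at time $k$ is
\[
\theta\mapsto\theta+\varsigma\gamma_kh\,\big(X(\theta)+O(h)\big),
\]
uniformly on compact sets. This is a perturbed Euler scheme with step sizes $\gamma_kh\le h$. Stop it when their sum first reaches $|t|$. The discrete Gronwall inequality gives the error bound $O(h)$.

For a field of the second kind, every small value above $c$ is taken near $x^-$, and every small value below $c$ is taken near $x^+$. So the required inputs always exist. The displayed formula holds when $|c|>h$. When $|c|\le h$ it holds with one of the two pieces of $X$. Both pieces satisfy $\dot c=1$, so the Euler steps taken in this zone have total length $O(h)$.
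\end{proof}

We will also let the process \emph{idle} near a state with a regular zero $x$. This means that we choose inputs near $x$ and so close to the current zero set that the total displacement stays below a prescribed bound. Idling is possible for finitely or infinitely many steps. Again each input can be chosen freely from a nonempty open set.

\begin{cor}\label{cor:lyap}
Let $H>2^d$, $\gamma\in(0,1]$, and $\rho>0$. Let $\Psi\in C(\R^\fd,\R)$ be non-increasing under every SGD step with learning rate $\gamma$ that starts in $\{V<\rho\}$. Then the restriction of $\Psi$ to $\cA\cap\{V<\rho\}$ is a function of $(D_1,\dots,D_H,V)$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
Letting $h\to0$ in Lemma~\ref{lem:track} gives $\Psi(\vartheta)\le\Psi(\theta)$ for linked states $\theta,\vartheta$ in $\{V<\rho\}$. Being linked is symmetric, so equality holds. Theorem~\ref{thm:dense} and continuity give the claim.
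\end{proof}

\subsection{Accumulation points of rearranged SGD processes}

\begin{theorem}\label{thm:perm}
Let $H>2^d$, $\Theta_0\in\cE$, and $\eps>0$, and assume~\eqref{eq:rates}. Let $(X_n)$ be any dense sequence in $Q$. Then
\begin{enumerate}
\item for every $f\in\cF(J(\Theta_0))$ some subsequence of $(X_n)$ makes $\Theta_n$ converge to a limit $\Theta_\infty$ with $\sup_Q|\sN^{\Theta_\infty}-f|<\eps$,
\item for some permutation of $(X_n)$ the limit $\fj=\lim_nJ(\Theta_n)$ satisfies $\|\fj-J(\Theta_0)\|<\eps$ and the set of accumulation points of $(\sN^{\Theta_n})$ is $\cF(\fj)$, and
\item if $(\gamma_n)$ is constant, the permutation can be chosen so that its empirical measures converge weakly to $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Every nonempty open subset of $Q$ contains infinitely many terms of $(X_n)$. So we can follow routes and idle using only indices larger than all those used before. A neuron that is not alive can be rotated until $\max_Qw_i\cdot\bar x=0$ without changing $J$ or the realization function. Hence, for $\fj\in(0,\infty)^{H+1}$,
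\begin{equation}\label{eq:F}
\cF(\fj)=\{\sN^\theta\colon\theta\in\cA,\ J(\theta)=\fj\}.
\end{equation}
For~(i), Theorem~\ref{thm:dense} provides a route from $\Theta_0$ to a state in $\cR$ whose realization function is close to $f$. Follow it and then idle forever.

For~(ii) and~(iii) we may assume that $\eps$ is smaller than all coordinates of $J(\Theta_0)$. Let $(\mathfrak s_k)_{k\geq1}$ be a sequence of shapes of states in $\cA$ that accumulates at every such shape. We construct stages $k=0,1,\dots$. Each stage is first defined as an infinite continuation of the inputs chosen so far. Along it, the iterates at certain \emph{checkpoints} converge to a state $\vartheta^{k+1}\in\cE$. The next stage branches off at a late checkpoint, and the indices that the continuation would have used afterwards remain available.

In stage~$0$, follow a route into $\cG$ and then idle, so that $J$ changes by less than $\eps/4$. All idling times are checkpoints.

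Let $k\ge1$. Choose $y_1,\dots,y_L\in Q^\circ$ whose empirical measure is within $1/k$ of $\mu$ in the $1$-Wasserstein distance. In the level set of $\vartheta^k$, mark the following states of $\cE$:
\begin{enumerate}[label=(\alph*)]
\item a state whose shape is within $1/k$ of $\mathfrak s_k$;
\item a state whose realization function vanishes at $X_{k-1}$;
\item for each $l\le L$, a state with regular zero $y_l$.
\end{enumerate}
State~(a) exists by Theorem~\ref{thm:dense}. For~(b) and~(c) take generic standard combs whose zero hyperplane passes through the given point and meets $Q^\circ$. By Theorem~\ref{thm:dense} some route from $\vartheta^k$ visits all marked states. This route followed by its inverse is a loop which equals the identity map near $\vartheta^k$.

A \emph{round} starting at time $n$ follows this loop by Lemma~\ref{lem:track} with $h=n^{-1/2}$. On the way out it idles for $\lceil n^{3/4}\rceil$ steps at each state~(c), with inputs within $1/k$ of $y_l$ and total displacement at most $h$. Stage~$k$ consists of consecutive rounds, and their ends are its checkpoints. In the first round we also use $X_{k-1}$ at state~(b), unless its index has been used already.

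Suppose that the stage starts at time $n_1$ and at distance $\delta$ from $\vartheta^k$. In the following estimates the constants depend on the loop. The step with input $X_{k-1}$ has size $O(\delta+n_1^{-1/2})$. Apart from this step, the round starting at time $n_p$ has net displacement $O(n_p^{-1/2})$. Since $n_{p+1}\ge n_p+n_p^{3/4}$, summation over dyadic blocks gives $\sum_pn_p^{-1/2}=O(n_1^{-1/4})$.

By branching off late we make $\delta$ and $1/n_1$ as small as we wish. Then all rounds start near $\vartheta^k$ and are well defined. The iterates at the checkpoints converge to some $\vartheta^{k+1}$ in the open set $\cE$. We can also ensure that $J$ stays within $2^{-k-2}\eps$ of $J(\vartheta^k)$ throughout the stage, and that the first round visits a shape within $2/k$ of $\mathfrak s_k$.

The resulting input sequence uses every index exactly once. Along it, $J(\Theta_n)$ converges to some $\fj$ with $\|\fj-J(\Theta_0)\|<\eps$, and every state in $\cA$ with $J=\fj$ is an accumulation point. Now~\eqref{eq:F} and Proposition~\ref{prop:nec} prove~(ii).

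If $(\gamma_n)$ is constant, a round starting at time $n$ contains $L\lceil n^{3/4}\rceil$ idling steps and $O(n^{1/2})$ other steps. If stage~$k$ starts late enough, each of its rounds has length at most $n/k$ and an empirical measure within $3/k$ of $\mu$. This proves~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~(i) is contained in Proposition~\ref{prop:nec}. By Theorem~\ref{thm:dense} and Fubini's theorem, $Z=(\cA\setminus\cE)\cup\{U=0\}$ is a null set. The assumptions in~(ii) imply $\Theta_0\in\cE$. The sample is almost surely dense in $Q$, so Theorem~\ref{thm:perm} applies.
\end{proof}

\subsection{Wide ANNs with random initial values}\label{sub:wide}

A random initial realization function need not take the value $\xi$. We first arrange that it does, using inputs from a small ball.

\begin{lemma}\label{lem:start}
Fix $(\gamma_n)$ and a null set $Z\subseteq\R^\fd$. Let $B\subseteq Q$ be an open ball with centre $y$ such that $\bar x\cdot\bar y>0$ for all $x\in B$. Consider initial values that satisfy~\eqref{eq:rates} and have neurons of both signs of $v_i$ active at $y$. For almost every such $\Theta_0$ there are finitely many inputs in $B$ after which the realization function changes sign and the parameter vector is not in $Z$. Moreover, this parameter vector depends continuously on the inputs near the chosen ones.
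\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $B_0\ni y$ be a countable dense subset of $B$. An SGD step with a fixed input agrees piecewise with finitely many polynomial maps. Their Jacobian determinants at $\theta=0$ equal $1-2\gamma_n\ne0$, so preimages of null sets are null. Hence, for almost every $\Theta_0$, no finite input sequence from $B_0$ ends in $Z$ or uses an input on a kink. It remains to produce a sign change with inputs from $B_0$. By the symmetry $(v,c)\mapsto(-v,-c)$ we may assume $\sN^{\Theta_0}(y)>0$.

First use the input $y$ repeatedly. By Proposition~\ref{prop:nec}(ii) and~\eqref{eq:rates}, all $s_n$ are positive. Each step lowers the bounded quantity $c$ by $s_n$, so $\sum_ns_n<\infty$. Thus $\Theta_n$ converges to some $\vartheta$, and $\sN^\vartheta(y)=0$ because $\sum_n\gamma_n=\infty$.

Take a neuron $j$ that is initially active at $y$ and has $v_j<0$. Both $w_j\cdot\bar y$ and $|v_j|$ increase. The component $w_j^\perp$ of $w_j$ orthogonal to $\bar y$ is constant and does not influence the other variables. The right derivative of $\sN^\vartheta$ at $y$ in the first coordinate is therefore a non-constant affine function of $w_j^\perp$. So for almost every $\Theta_0$ there is $\tilde y\in B_0$ with $\sN^\vartheta(\tilde y)\ne0$. If this value is negative, we are done after finitely many steps.

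Otherwise choose $n$ with $0<\Lambda\sN^{\Theta_n}(y)<\sN^{\Theta_n}(\tilde y)$, and use the input $\tilde y$ from time $n$ on. As before, the value at $\tilde y$ stays positive and tends to $0$. By Proposition~\ref{prop:nec}(ii), $\sum_{k\ge n}s_k>\sN^{\Theta_n}(y)$. Step $k$ lowers $v_i$ for each active neuron and changes $w_i\cdot\bar y$ by a positive multiple of $-v_i$. So it does not increase $v_i\max\{w_i\cdot\bar y,0\}$. It also lowers $c$ by $s_k$. The value at $y$ therefore becomes negative after finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Fix a ball $B$ as in Lemma~\ref{lem:start} with closure in $Q^\circ$. Call a neuron \emph{reserved} if it is alive, inactive on $B$, and satisfies $\|w_i\|^2\ge3\beta$ and $v_i^2\ge1/(4H)$. For a small fixed $\beta>0$ this has a probability $2p>0$ that does not depend on $H$. With probability tending to $1$:
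\begin{itemize}
\item at least $pH$ neurons are reserved;
\item neurons of both signs are active at the centre of $B$;
\item all $D_i$ are positive, since $H\,\mathbb P(\|w_1\|\le H^{-1/2})=O(H^{(1-d)/2})$.
\end{itemize}

Apply Lemma~\ref{lem:start} with the following null set. It contains all $\theta$ with $\max_Qw_i\cdot\bar x=0$ for some $i$, and all $\theta$ for which some subnetwork with more than $2^d$ neurons lies in its set $\cA\setminus\cE$. During this phase the reserved neurons do not move, and all $D_i$ stay positive by Proposition~\ref{prop:nec}(iii). Afterwards discard the neurons that are not alive; they never move or contribute again. For large $H$ the remaining ANN lies in the open set $\cE$. By continuity the same holds when the inputs of this phase are replaced by nearby sample points with increasing indices.

Now apply Theorem~\ref{thm:perm} to the remaining ANN and the unused sample points, with a small tolerance. Let $\fj$ be the current value of $J$ in the case of~(i), and the limiting value in the case of~(ii). In both cases $U\ge p/5$, and $D_i\ge\beta$ for at least $pH$ neurons. Consider a function
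\[
f(x)=\textstyle\sum_{k=1}^K\alpha_k\max\{\omega_k\cdot\bar x,0\},\qquad\|\omega_k\|=1,
\]
with a zero in $Q$. Distribute each summand equally over $q=\lfloor(pH-1)/K\rfloor$ reserved neurons. Since $v_i^2\le(v_i\|w_i\|)^2/D_i$, these neurons contribute at most $\sum_k\alpha_k^2/(\beta q)$ to $U$. Suppose that this is at most $p/5$. Put the rest of $U$ into one further neuron with direction $-e$, and set $c$ and all other $v_i$ to zero. This shows that $f\in\cF(\fj)$.

Finite sums of ReLU neurons are dense in $C(Q,\R)$~\cite{LLPS}, and they include the constants. Hence $\mathcal C$ lies within $\eps/2$ of finitely many functions $f$ as above. For large $H$ all of them belong to $\cF(\fj)$. So do the zero function and the function $x\mapsto\lambda\sqrt H\,(x_1-a)$, where $x_1$ is the first coordinate of $x$ and $\lambda>0$ is a small constant. The risk of the last function is a positive constant times $H$. Both assertions now follow from Theorem~\ref{thm:perm}.
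\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D} 21 (1980).

\bibitem{Beyond} \emph{Beyond homogeneity: a classification of conservation laws in neural networks}. arXiv:2612.50600.

\bibitem{Blum} A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao. Robust learning under clean-label attack. arXiv:2103.00671.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CJRR} P.~Cheridito, A.~Jentzen, A.~Riekert, and F.~Rossmannek. A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. arXiv:2102.09924.

\bibitem{DHL} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS} 2018.

\bibitem{HJPRS} M.~Hutzenthaler, A.~Jentzen, K.~Pohl, A.~Riekert, and L.~Scarpa. Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369.

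\bibitem{JR} A.~Jentzen and A.~Riekert. A proof of convergence for stochastic gradient descent in the training of artificial neural networks with ReLU activation for constant target functions. arXiv:2104.00277.

\bibitem{KM} E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Math.} 223 (2014).

\bibitem{LeDoux} J.~LeDoux. The order is the message. arXiv:2603.25047.

\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993).

\bibitem{LWLA} Z.~Li, T.~Wang, J.~D.~Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. \emph{NeurIPS} 2022.

\bibitem{Liu} W.~Liu et al. Iterative machine teaching. \emph{ICML} 2017.

\bibitem{Lost} \emph{Lost in discretization: which conservation laws survive gradient steps?} arXiv:2612.47272.

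\bibitem{Lu} Y.~Lu, G.~Kamath, and Y.~Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. arXiv:2303.03592.

\bibitem{MGP} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS} 2023, arXiv:2307.00144.

\bibitem{Shumailov} I.~Shumailov, Z.~Shumaylov, D.~Kazhdan, Y.~Zhao, N.~Papernot, M.~A.~Erdogdu, and R.~Anderson. Manipulating SGD with data ordering attacks. arXiv:2104.09667.

\bibitem{Sussmann} H.~J.~Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180 (1973).

\bibitem{ZLZ} J.~Zhao, T.~Luo, and Y.~Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

\end{thebibliography}

\end{document}
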